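# Exact Values of Discounted Stochastic Games Are Undecidable Even If the Players Never Observe Each Other

Claude

*Autonomous unpublished manuscript*

## Abstract

Competing agents often act for a long time without learning anything about each other. Among partially observable stochastic games with public observations (PO-POSGs), this is the simplest case: each player controls a Markov decision process that he fully observes, and the two interact only through an unobserved zero-sum reward. We call such games *silent*. For a fixed discount factor, their value can be approximated within $\epsilon$ in time polynomial in $\log(1/\epsilon)$. We show that the approximation cannot be made exact. For every rational discount factor in $(0,1)$, with the initial beliefs given as input, we prove: (1) with five private states in total, comparing the value of one fixed silent game with a given rational number is undecidable; (2) with four states, such as one private bit per player, it is undecidable whether the value is rational, whether two games have equal values, and whether the maximizer has an optimal finite-state strategy; and (3) with five states, no algorithm finds an optimal first action.

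## Introduction

Many security problems involve opponents who cannot see each other, such as a patrol and an intruder who each know only their own position. When the interaction has no fixed end, it is modeled as a partially observable stochastic game. Horák and Bošanský (2019) identified a subclass that can be solved approximately. In their PO-POSGs, each player has a private state, and all information about the opponent arrives through public observations. Their algorithm approximates the discounted value within any $\epsilon>0$.

We ask whether some nontrivial part of this class can be solved exactly. The whole class cannot, since it contains partially observable Markov decision processes (POMDPs). That embedding relies on observations, however, because they are the only way for one player to influence the state of the other.

The natural candidate is therefore the subclass with no observations. Its one-player version is an ordinary Markov decision process (MDP). With two players, the beliefs follow a single trajectory instead of a tree, and the whole game is one linear program that repeats in time. This convexity is also an obstacle to proving undecidability. A simulated machine must take discrete branches, whereas a player can always blend two branches without being seen.

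In this paper, we show that silent games nevertheless perform arbitrary computations. The following results hold for every rational discount factor in $(0,1)$ and every division of the states between the players. The games are fixed, and the initial beliefs are part of the input.

1. If $|S_1|+|S_2|\ge5$, comparing the value with a rational threshold is undecidable (Theorem 1).
2. If $|S_1|+|S_2|\ge4$, rationality of the value, equality of two values, and existence of an optimal finite-state strategy are undecidable (Theorem 2).
3. If $|S_1|+|S_2|\ge5$, no algorithm finds an optimal first action (Theorem 3).

With two states in total, a silent game is a matrix game. We leave open the case of three states, which we relate to reachability for interval maps, and the threshold problem for four states.

The proofs store two counters in the beliefs and use a quadratic potential to make blending strictly costly. The value then becomes a power series that records the run of a machine. One more state cancels this series, so that the value departs from a known rational number only if the machine halts.

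## Related Work

The closest undecidability result is that of Madani, Hanks, and Condon (2003) for discounted POMDPs. It rests on probabilistic automata, for which six states with rational outputs suffice (Rote 2024). Exact values are also undecidable in ergodic blind games with long-run payoffs (Chatterjee et al. 2024) and in discounted non-rectangular robust MDPs (arXiv:2612.22698). In these models, an agent controls a state that he cannot see, or an adversary controls transitions that he can see. Neither happens in a silent game.

Zero-sum games with independent, privately observed processes were studied by Altman et al. (2005). For long-run average payoffs, under an ergodicity assumption, they obtain stationary optimal strategies from a linear program. All transition probabilities in our games are positive, so the difficulty comes from discounting. When both players see the state, discounted values are algebraic (see Bewley and Kohlberg 1976). Mertens and Zamir (1981) found transcendental limit values in repeated games with incomplete information.

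Our construction borrows several ideas. Boldrin and Montrucchio (1986) used a quadratic potential and heavy discounting to make any smooth map an optimal policy of a concave program. Nishimura and Yano (1996) found chaotic solutions of dynamic linear programs. Piecewise-affine maps of the plane simulate Turing machines (Koiran, Cosnard, and Garzon 1994), and carrying a square as an extra linear coordinate is familiar from probabilistic automata (Blondel and Canterini 2003). We need a simulation that is polyhedral, works for every discount factor, and has an optimal cost that is known exactly along a non-halting run.

For related convex problems, namely distributional safety of MDPs (Akshay et al. 2023) and termination of loops given by rational linear constraints (Ben-Amram, Genaim, and Masud 2012), the lower bounds known to us stop short of undecidability.

## Silent PO-POSGs

**Definition 1.** A *silent PO-POSG* is a zero-sum game of players $i\in\{1,2\}$ given by a tuple $\langle S_i,A_i,T_i,R,\gamma\rangle$ with rational entries, where

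- $S_i$ and $A_i$ are the finite sets of private states and actions of player $i$,
- $T_i(s_i'\mid s_i,a_i)$ is his transition probability,
- $R(s_1,s_2,a_1,a_2)$ is the reward paid by player 2 to player 1,
- $\gamma\in(0,1)$ is the discount factor.

The initial states are drawn independently from the beliefs $b_2\in\Delta(S_1)$ and $b_1\in\Delta(S_2)$. In round $t=0,1,\dots$, each player chooses an action, possibly at random, knowing only his own states and actions so far. The reward of round $t$ has weight $\gamma^t$.

This is the model of Horák and Bošanský with one observation per player. As in their model, rewards are not observed. The value $V^*[b_1,b_2]$ exists by their Theorem 1. A strategy is *optimal* if it guarantees the value. It is *finite-state* if it is implemented by a finite randomized automaton whose rules do not depend on the round number.

Under any strategies, the state–action sequences of the two players are independent, and the law of each depends only on the strategy of its owner. This makes approximation easy by a standard argument.

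**Proposition 1.** *The value of a silent game can be approximated within $\epsilon$ in time polynomial in the input size, $1/(1-\gamma)$ and $\log(1/\epsilon)$.*

*Proof.* Stopping after $H$ rounds changes the value by at most $\gamma^H\max|R|/(1-\gamma)$. The achievable state–action distributions $\mu_t\ge0$ of player 1 are the solutions of

$$\sum_a\mu_0(s,a)=b_2(s),\qquad \sum_a\mu_{t+1}(s',a)=\sum_{s,a}\mu_t(s,a)T_1(s'\mid s,a).$$

Against them, player 2 faces a finite-horizon MDP. Its values form the largest solution of $\alpha_H=0$ and

$$\alpha_t(s_2)\le\sum_{s_1,a_1}\mu_t(s_1,a_1)R(s_1,s_2,a_1,a_2)+\gamma\sum_{s_2'}T_2(s_2'\mid s_2,a_2)\alpha_{t+1}(s_2')\quad\forall s_2,a_2 .$$

Maximizing $\sum_{s_2}b_1(s_2)\alpha_0(s_2)$ over $\mu$ and $\alpha$ is a linear program of the required size. □

## From Linear Plans to Games

We first describe a planning problem and show that silent games can express it.

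**Definition 2.** A *move system* of dimension $d$ is a finite set $M$ of moves. A move $a$ has a source $u_a\in\mathbb Q^d$, a target $v_a\in\mathbb Q^d$ and a cost $c_a\in\mathbb Q$. For $\lambda\in\Delta(M)$, their averages are denoted $u(\lambda)$, $v(\lambda)$ and $c(\lambda)$.

A *priced path* for discount factor $\delta$ consists of mixtures $\lambda_t\in\Delta(M)$ and bounded prices $p_t\in\mathbb R^d$ such that, for all $t\ge0$,

- (P1) $u(\lambda_{t+1})=v(\lambda_t)$, and
- (P2) $\lambda_t$ is supported on the minimizers of the *reduced cost*

$$g_t(a)=c_a-\langle p_t,u_a\rangle+\delta\langle p_{t+1},v_a\rangle .$$

Its positions are $z_t=u(\lambda_t)$, and its cost is $J=\sum_t\delta^tc(\lambda_t)$.

The prices are dual variables. For any sequence satisfying (P1), the sum $\sum_t\delta^tg_t(\lambda_t)$ telescopes to its cost minus $\langle p_0,z_0\rangle$. A priced path therefore has the least cost among all such sequences starting at $z_0$.

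### Storing positions and prices in beliefs

In the game, player 1 chooses moves and player 2 chooses prices. Each coordinate links two consecutive rounds, and either player can carry this link in his private state. Let $d=d_1+d_2$, and split vectors accordingly as $z=(z^{\rm I},z^{\rm II})$. Bounds on vectors refer to the maximum norm.

**Lemma 1.** *Let $\delta\in(0,1)$ be rational, let the rational number $B>0$ bound the sources and targets of $M$, and let $|S_i|\ge d_i+1$. There are a silent game with discount factor $\delta$ and $A_1=M$, and rational affine maps $\nu_1,\nu_2$, with the following property. For every priced path with prices bounded by $B$, the value at $b_2=\nu_1(z_0^{\rm I})$, $b_1=\nu_2(p_0^{\rm II})$ is*

$$\langle p_0^{\rm II},z_0^{\rm II}\rangle-J .$$

*Playing $\lambda_t$ in round $t$ is optimal for player 1. Every optimal strategy of player 1 almost surely plays a minimizer of $g_t$ in round $t$.*

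*Proof.* Write $S_i=\{0,\dots,n_i-1\}$ and fix a rational $L>dB\max(n_1,n_2)$. For $z\in[-B,B]^{d_i}$, obtain $\nu_i(z)$ from the uniform distribution by adding $z_j/L$ to state $j$ for $1\le j\le d_i$ and subtracting the total from state $0$. Define $X_i(s)\in\mathbb Q^{d_i}$ by $X_i(s)_j=L(\mathbf 1[s=j]-1/n_i)$. Then $\nu_i(z)$ is a positive distribution under which $X_i$ has mean $z$.

Let $A_2=\{-B,B\}^d$. For $a\in M$ and $\beta\in A_2$, set

$$T_1(\cdot\mid s_1,a)=\nu_1(v_a^{\rm I}),\qquad T_2(\cdot\mid s_2,\beta)=\nu_2(\beta^{\rm II}),$$

$$R(s_1,s_2,a,\beta)=-c_a+\langle\beta^{\rm I},u_a^{\rm I}-X_1(s_1)\rangle+\langle X_2(s_2),u_a^{\rm II}\rangle-\delta\langle\beta^{\rm II},v_a^{\rm II}\rangle .$$

Consider arbitrary strategies. Let $\hat\lambda_t$ be the law of the action of player 1 in round $t$, and let $\hat p_t$ be the mean of $(\beta^{\rm I},X_2(s_2))$ in that round. Then $\hat p_0^{\rm II}=p_0^{\rm II}$, and the mean of $\beta^{\rm II}$ in round $t$ is $\hat p_{t+1}^{\rm II}$. The mean of $X_1(s_1)$ is $z_0^{\rm I}$ in round $0$ and $v(\hat\lambda_t)^{\rm I}$ in round $t+1$. By independence, the expected payoff is

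$$-\langle\hat p_0^{\rm I},z_0^{\rm I}\rangle-\sum_t\delta^t\Big[c(\hat\lambda_t)-\langle\hat p_t,u(\hat\lambda_t)\rangle+\delta\langle\hat p_{t+1},v(\hat\lambda_t)\rangle\Big].\tag{1}$$

If player 1 plays $\hat\lambda_t=\lambda_t$, then by (P1) the sum telescopes. The payoff is $\langle p_0^{\rm II},z_0^{\rm II}\rangle-J$ whatever player 2 does.

Player 2 can obtain $\hat p_t=p_t$ by drawing his action in round $t$ with mean $(p_t^{\rm I},p_{t+1}^{\rm II})$. The bracket in (1) is then the average of $g_t$ under $\hat\lambda_t$. By (P2), player 1 can do no better than with $\lambda_t$. He does strictly worse if he ever plays a non-minimizer with positive probability. □

### Changing the discount factor

Our simulation needs a small discount factor. We obtain one by spreading each move over $\ell$ rounds. The clock that counts these rounds needs no additional state, because it can share its coordinates with the data.

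**Lemma 2.** *Let $\gamma\in(0,1)$ be rational, $\ell\ge3$ and $\delta=\gamma^\ell$. Let $M$ have dimension $d\ge2$, let $B$ be as in Lemma 1, and let $|S_1|+|S_2|\ge d+2$. For every sufficiently small rational $\xi>0$, there is a silent game with discount factor $\gamma$ and $M\subseteq A_1$ with the following property.*

*Take a priced path for $\delta$ with prices bounded by $B$ and with $z_0,p_0$ rational. From $z_0$ and $p_0$ one can compute rational beliefs $b_1,b_2$ and a rational $\kappa$ such that:*

*(a) $V^*[b_1,b_2]=\kappa-\xi^2J$;*

*(b) every optimal strategy of player 1 almost surely plays a minimizer of $g_t$ in round $\ell t$;*

*(c) if $\lambda_t$ is eventually constant, player 1 has an optimal finite-state strategy.*

*For given $\xi$, the transitions, the beliefs and $\kappa$ do not depend on the costs.*

*Proof.* Index phases modulo $\ell$. For points $\theta_0,\dots,\theta_{\ell-1}\in\mathbb R^d$, put

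$$f_i(j)=-\langle\theta_i,\theta_j\rangle+\gamma\langle\theta_{i+1},\theta_{j+1}\rangle .$$

For the vertices of a regular $\ell$-gon on a unit circle centered at the origin, $f_i(j)=-(1-\gamma)\cos(2\pi(j-i)/\ell)$. This has its unique minimum at $j=i$. Choose rational $\theta_i$ so close to these vertices that this remains true.

Let $M_0=M$. For $0<j<\ell$, let $M_j$ consist of *idle* moves, which have cost $0$ and whose source and target are the same vertex of $[-B,B]^d$. Define a system $M'$ with a move $(j,a)$ for each $a\in M_j$. Its source, target and cost are

$$\theta_j+\xi u_a,\qquad \theta_{j+1}+\xi v_a,\qquad \xi^2c_a+\xi\langle\theta_j,u_a\rangle-\gamma\xi\langle\theta_{j+1},v_a\rangle .$$

We identify $a\in M$ with $(0,a)$.

We build a priced path of $M'$ for $\gamma$. Consider round $\rho=\ell t+i$, where $0\le i<\ell$.

- If $i=0$, use $\lambda_t$ and put $\bar p_\rho=p_t$.
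- If $i>0$, use the product distribution on the idle moves of phase $i$ with mean $z_{t+1}$, and put $\bar p_\rho=\gamma^{\ell-i}p_{t+1}$.

The price in round $\rho$ is $\theta_i+\xi\bar p_\rho$. Condition (P1) holds by construction.

The reduced cost of $(j,a)$ in round $\rho$ is $f_i(j)+O(\xi)$, uniformly over rounds and paths. For small $\xi$, every minimizer therefore has $j=i$. For these moves the reduced cost equals, up to a term independent of $a$,

$$\xi^2\big(c_a-\langle\bar p_\rho,u_a\rangle+\gamma\langle\bar p_{\rho+1},v_a\rangle\big).$$

This is $\xi^2g_t(a)$ if $i=0$, and it is zero otherwise. Hence (P2) holds.

The cost of the new path telescopes to $\xi^2J+\xi\langle\theta_0,z_0\rangle$. Its initial position and price are $\theta_0+\xi z_0$ and $\theta_0+\xi p_0$. Applying Lemma 1 to $M'$, with any split satisfying $d_i\le|S_i|-1$, gives (a), (b) and the final assertion. In case (c), the new mixtures are eventually periodic, so a finite automaton can play them. □

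## Simulating a Machine

### Transfer machines

We use machines that read one counter while writing the other.

**Definition 3.** A *transfer machine* has states $Q=\{0,\dots,N-1\}$, maps $\mathrm{next},\mathrm{swap}:Q\to Q$, and increments $k:Q\to\mathbb N$. From a configuration $(q,m,n)\in Q\times\mathbb N^2$ it takes

- a *loop step* to $(\mathrm{next}(q),m-1,n+k(q))$ if $m>0$, and
- a *swap step* to $(\mathrm{swap}(q),n,0)$ if $m=0$.

A state $h$ is *halting* if $\mathrm{next}(h)=\mathrm{swap}(h)=h$ and $k(h)=0$.

Every run has infinitely many swap steps. We denote their times by $\tau_1<\tau_2<\cdots$. A run that reaches a halting state $h$ eventually stays at $(h,0,0)$.

Let $E_+$ and $E_-$ be the sets of numbers $e$ such that the $e$-th program on input $e$ outputs $1$ and $0$, respectively. No decidable set contains $E_+$ and is disjoint from $E_-$ (see Rogers 1967). Consequently $E_+$, $E_-$ and their union are all undecidable.

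**Lemma 3.** *For every $C\ge2$ there is a transfer machine with a start state $q_0$ and halting states $h_+,h_-$ whose run from $(q_0,2^e,0)$ has the following properties. It visits $q_0$ only at time $0$. It reaches $h_\pm$ if and only if $e\in E_\pm$. If $e\notin E_+\cup E_-$, then $\tau_{j+1}\ge C\tau_j$ for infinitely many $j$.*

*Proof.* Counter programs, whose instructions are "increment" and "decrement if positive, otherwise branch", compute all partial recursive functions (Minsky 1967). Take one that, on input $e$, stops at $h_\pm$ if $e\in E_\pm$ and runs forever otherwise. Following Minsky, store its counters as the exponents of the primes $2,3,\dots,r$ in one integer $m$.

A *pass* starts at $(q,m,0)$ and consists of $m$ loop steps and one swap step. Three kinds of passes are needed for each prime $p$:

- One state with increment $p$ multiplies $m$ by $p$.
- A cycle of $p$ states with increments $1$ preserves $m$ and branches on $m\bmod p$.
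- A cycle of $p$ states with one increment $1$ and the others $0$ divides a multiple of $p$ by $p$.

Each instruction thus takes at most two passes. After each instruction, add a pass that multiplies $m$ by a fixed prime $P\ge12Cr^2$. This does not affect the counters. Let $q_0$ be a fresh copy of the initial state.

An instruction that starts with the integer $m$ takes at most $3(rm+1)\le6rm$ steps and ends with an integer $m'\ge Pm/r\ge2m$. Summing over all instructions so far, the next one starts at a time $t\le12rm\le m'/C$. Swap steps occur at time $t-1$ and then at time $t+m'\ge Ct$, which proves the last claim. □

### A move system for the machine

Given $\gamma$ and a machine with $N$ states, choose an even $\ell\ge4$ such that $\delta=\gamma^\ell\le1/(200N^2)$. Put $\eta=\gamma^{\ell/2}$, so that $\delta=\eta^2$. We encode a configuration $(q,m,n)$ as the point

$$(x,y)=(2q+\eta^m,\ \eta^n).$$

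Each state $q$ has two *blocks* of moves, described by parameters $s,y\in[0,1]$. Subscripts on $u$ and $v$ now denote coordinates.

| Block | Source $u$ | Target $v$ | Cost $c$ |
|---|---|---|---|
| loop | $(2q+\eta s,\ y)$ | $(2\,\mathrm{next}(q)+s,\ \eta^{k(q)}y)$ | $u_1^2-\delta v_1^2$ |
| swap | $(2q+1,\ y)$ | $(2\,\mathrm{swap}(q)+y,\ 1)$ | $u_1^2-\delta v_1^2+\delta y^2$ |

The quadratic terms cancel in both costs, so all entries are affine in the parameters. The *planar system* consists of the finitely many moves whose parameters lie in $\{0,1\}$. Every other parameter value is realized by a mixture within the block, obtained by rounding the parameters independently.

The *current block* at time $t$ is the block that matches the state of the machine and the kind of step it takes.

**Lemma 4.** *Every run of the machine gives a priced path of the planar system whose positions $(x_t,y_t)$ encode the configurations. Its prices are bounded by $4N$, and $p_0$ is rational and computable from the initial configuration. The function $g_t$ is constant on the current block and larger by at least $1/2$ on every other block. The cost is*

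$$J=x_0^2+\sum_{t\text{ a swap time}}\delta^{t+1}y_t^2=x_0^2+\sum_{j\ge2}\delta^{\tau_j}.\tag{2}$$

*Proof.* Let $(q_t,m_t,n_t)$ be the run. Let $\lambda_t$ be the mixture in the current block with $y=y_t$ and, for a loop step, $s=\eta^{m_t-1}$. Its source and target encode consecutive configurations, so (P1) holds.

Set $p_t=(2x_t,\pi_t)$, where

$$\pi_t=2\delta y_t\ \text{ at a swap step},\qquad \pi_t=\delta\eta^{k(q_t)}\pi_{t+1}\ \text{ at a loop step}.$$

Each $\pi_t$ is a rational number in $[0,2\delta]$, determined by the run up to the next swap. After adding the constant $x_t^2-\delta x_{t+1}^2$, the reduced cost of a move becomes

$$(u_1-x_t)^2-\delta(v_1-x_{t+1})^2+\delta y^2\,\mathbf 1[\text{swap move}]-\pi_tu_2+\delta\pi_{t+1}v_2.\tag{3}$$

Consider first the current block. At a loop step, $u_1-x_t=\eta(v_1-x_{t+1})$, so the first two terms cancel. The last two cancel by the choice of $\pi_t$. At a swap step, $u_1=x_t$ and (3) equals

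$$-\delta(y-y_t)^2+\delta y^2-2\delta y_ty+\delta\pi_{t+1}=-\delta y_t^2+\delta\pi_{t+1}.$$

In both cases (3) is constant on the block.

The first term of (3) is at most $\delta\le0.005$ on the current block. It is at least $(1-\eta)^2>0.8$ on all other blocks. For every move, the remaining terms have total absolute value at most $\delta(4N^2+5)<0.05$. This proves the gap of $1/2$, and with it (P2).

Finally, $c(\lambda_t)=x_t^2-\delta x_{t+1}^2$, plus $\delta y_t^2$ at a swap step. Summation gives the first equality in (2). The second holds because $y_t^2=\delta^{n_t}$, and the next swap after a swap at time $t$ occurs at time $t+1+n_t$. □

For example, take a single state with increment $2$ and start at $(0,1,0)$. There are four loop moves of cost $0$ and two swap moves of cost $1$, and $\tau_j=2^j+j-2$. With $\eta=1/16$, Lemma 1 gives a game with one private bit per player and $6\times4$ actions. Its value is a rational number minus $\sum_{j\ge1}256^{-(2^j+j-2)}$.

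## Value of Silent PO-POSGs

Throughout this section, fix a rational $\gamma\in(0,1)$ with denominator $D$. Choose $C\ge2$ with $\gamma^C\le D^{-3}$, take the machine of Lemma 3, and then choose $\ell$ as above. For an input $e$, we consider the run from $(q_0,2^e,0)$. Define

$$\varphi(h_+)=-\delta,\qquad\varphi(h_-)=\delta,\qquad\varphi(q)=0\ \text{ otherwise}.$$

The sum $\Phi=\sum_t\delta^t\varphi(q_t)$ is negative for $e\in E_+$, positive for $e\in E_-$, and zero otherwise.

We modify the planar system in three ways. Each modification changes every reduced cost by at most $5\delta<1/4$. By Lemma 4, all minimizers then remain in the current block, so (P2) needs to be checked only within that block. In each theorem, $|S_1|$ and $|S_2|$ are any prescribed positive integers with the stated sum.

### Comparing the value with a threshold

A comparison that is known not to be a tie can be decided by Proposition 1. We therefore need non-halting runs to produce exact ties, which requires removing the series from (2). A third coordinate that holds $y_t^2$ achieves this.

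**Theorem 1.** *If $|S_1|+|S_2|\ge5$, there is a silent game with discount factor $\gamma$ for which each of the questions $V^*[b_1,b_2]>c$, $V^*[b_1,b_2]\ge c$ and $V^*[b_1,b_2]=c$ is undecidable, given rational $b_1,b_2,c$.*

*Proof.* Give every block a further parameter $w\in[0,1]$ and a third coordinate with $u_3=w$. In the loop block of $q$, set $v_3=\delta^{k(q)}w$ and add $\varphi(q)$ to the cost. In the swap block, set $v_3=1$ and add $\varphi(q)-\delta w$ to the cost. All entries remain affine.

Extend the path of Lemma 4 by $w_t=\delta^{n_t}=y_t^2$, which preserves (P1). Let the third price be $\omega_t=-\delta$ at a swap step and $\omega_t=\delta^{1+k(q_t)}\omega_{t+1}$ at a loop step. The new terms of the reduced cost are

$$\varphi(q)-\delta w\,\mathbf 1[\text{swap move}]-\omega_tw+\delta\omega_{t+1}v_3 .$$

Their sum is bounded by $4\delta$ and is constant on the current block, so (P2) holds. The number $\omega_0$ is rational and computable.

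The terms $-\delta w_t$ cancel the series in (2), leaving $J=x_0^2+\Phi$. Apply Lemma 2 with $d=3$ and put $c=\kappa-\xi^2x_0^2$. The beliefs and $c$ are computable from $e$, and

$$V^*[b_1,b_2]-c=-\xi^2\Phi .$$

The three questions are therefore equivalent to $e\in E_+$, to $e\notin E_-$, and to $e\notin E_+\cup E_-$. □

The construction also has a consequence that does not mention games.

**Corollary 1.** *There is a convex rational polytope $\mathcal P\subset\mathbb R^4\times\mathbb R^4$ for which it is undecidable whether a given rational point begins an infinite sequence with all consecutive pairs in $\mathcal P$.*

*Proof.* Use the move system of Theorem 1. Let $\mathcal P$ consist of all pairs $((u(\lambda),r),(v(\lambda),r'))$ with $r\ge c(\lambda)+\delta r'$ and $|r|,|r'|\le4N^2+\max_a|c_a|/(1-\delta)$.

Summing these inequalities along an infinite sequence from $(z_0,x_0^2)$ yields mixtures that satisfy (P1) and cost at most $x_0^2$. Conversely, such mixtures give an infinite sequence if we take the remaining discounted cost as the fourth coordinate at times $t\ge1$. The least cost from $z_0$ is $x_0^2+\Phi$. An infinite sequence therefore exists exactly when $e\notin E_-$. □

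### One private bit per player

Without the third coordinate, the series in (2) remains part of the value.

**Theorem 2.** *If $|S_1|+|S_2|\ge4$, there are silent games $G$ and $G'$ with discount factor $\gamma$, differing only in rewards, for which the following questions are undecidable, given rational initial beliefs:*

1. *Do $G$ and $G'$ have the same value?*
2. *Is the value of $G$ rational? This remains undecidable under the promise that it is rational or transcendental.*
3. *Does player 1 have an optimal finite-state strategy in $G$?*

*Proof.* Obtain $G$ from the planar system by Lemma 2. Obtain $G'$ in the same way, with the same $\xi$, after adding $\varphi(q)$ to the costs in both blocks of $q$. The path of Lemma 4 is a priced path of both systems. The two values differ by $\xi^2\Phi$, which settles question 1.

Suppose that the run halts. It is then eventually constant and swaps at every step. The sum (2) is rational, and Lemma 2(c) gives an optimal finite-state strategy. It remains to show that both properties fail if the run does not halt.

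Let $\Sigma=\sum_{i\ge2}\delta^{\tau_i}$. The partial sum $\Sigma_j$ up to index $j$ has a denominator dividing $D^{\ell\tau_j}$. By Lemma 3, infinitely many $j$ satisfy

$$0<\Sigma-\Sigma_j\le2\delta^{\tau_{j+1}}\le2\gamma^{\ell C\tau_j}\le2\,(D^{\ell\tau_j})^{-3}.$$

For a real algebraic number $\alpha$, only finitely many fractions $a/b$ satisfy $0<|\alpha-a/b|\le2b^{-3}$. This is elementary for rational $\alpha$ and follows from the theorem of Roth (1955) otherwise. Hence $\Sigma$ is transcendental, and so is the value of $G$.

Under a finite-state strategy, the memory, state and action of player 1 form a finite time-homogeneous Markov chain. Its support in one round determines its support in the next, so the supports are eventually periodic. If the strategy is optimal, Lemma 2(b) forces a swap move in round $\ell t$ when $t$ is a swap time, and a loop move otherwise. The set of swap times would then be eventually periodic. This is impossible, since it is infinite and has unbounded gaps. □

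### Finding an optimal action

The third coordinate can instead store a decision whose consequences appear only when the machine halts.

**Theorem 3.** *If $|S_1|+|S_2|\ge5$, there is a silent game with discount factor $\gamma$ for which no algorithm, given rational initial beliefs, always outputs an action that some optimal strategy of player 1 plays with positive probability in round $0$.*

*Proof.* Add a parameter $w\in[0,1]$ to every block of the planar system. Set $u_3=v_3=w$, except that $u_3=0$ in the blocks of $q_0$. Add $\varphi(q)w$ to the costs in the blocks of $q$. Let the third price be

$$\omega_0=0,\qquad\omega_t=\sum_{j\ge t}\delta^{j-t}\varphi(q_j)\quad(t\ge1).$$

The new terms of the reduced cost sum to $\varphi(q)w-\omega_tu_3+\delta\omega_{t+1}w$, which is bounded by $5\delta$. On the current block, this sum vanishes for $t\ge1$ and equals $\Phi w$ for $t=0$. We obtain a priced path by choosing $w\in\{0,1\}$ to minimize $\Phi w$ and keeping it forever.

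The third coordinates of $z_0$ and $p_0$ are zero, so the beliefs of Lemma 2 are computable from $e$. By Lemma 2(b), every optimal strategy opens with $w=1$ if $e\in E_+$ and with $w=0$ if $e\in E_-$. An algorithm as in the statement would thus give a decidable set separating $E_+$ from $E_-$. □

### Three states

We do not know whether games with three states in total can be solved exactly. A positive answer would settle a form of the reachability problem for one-dimensional piecewise-affine maps (see Koiran, Cosnard, and Garzon 1994), for which we know of no algorithm.

**Proposition 2.** *Let $f:[0,1]\to[0,1]$ be continuous and piecewise affine, let $x_0\in[0,1]$, and let $I\subseteq(0,1)$ be an open interval, all with rational data. One can compute two silent games with $|S_1|=2$ and $|S_2|=1$, together with initial beliefs and a discount factor, whose values are equal exactly when the orbit of $x_0$ avoids $I$.*

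*Proof.* Take a rational grid $0=u_0<\dots<u_r=1$ containing the breakpoints of $f$ and the endpoints and midpoint of $I$. Let move $j$ have source $u_j$, target $f(u_j)$ and cost $c_j=u_j^2+\epsilon\mathbf 1[u_j\in I]$.

If $x_t=f^t(x_0)$ lies in $[u_i,u_{i+1}]$, let $\lambda_t$ mix moves $i$ and $i+1$ with mean source $x_t$. Then (P1) holds. For small $\delta$, the recursion

$$p_t=\frac{c_{i+1}-c_i+\delta p_{t+1}\big(f(u_{i+1})-f(u_i)\big)}{u_{i+1}-u_i}$$

has a unique bounded solution, and it gives $g_t(i)=g_t(i+1)$. Since $p_t=u_i+u_{i+1}+O(\epsilon+\delta)$, we have

$$g_t(j)-g_t(i)=(u_j-u_i)(u_j-u_{i+1})+O(\epsilon+\delta),$$

with constants computable from the data. Hence (P2) holds for small $\epsilon$ and $\delta$.

Apply Lemma 1 with $d_1=1$ and $d_2=0$, once with $\epsilon=0$ and once with a small $\epsilon>0$. The values differ exactly when some $\lambda_t$ uses a grid point of $I$. This happens exactly when some $x_t$ lies in $I$. □

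## Conclusions

The approximation guarantee for PO-POSGs cannot be strengthened to an exact solution, even when the players never observe each other and the value can be approximated in time polynomial in $\log(1/\epsilon)$. Five private states make threshold comparison undecidable, and one private bit per player makes equality of values undecidable. These limits hold for every rational discount factor in $(0,1)$ and do not depend on how value functions are represented.

Several questions remain. We have not settled the threshold problem for four states or the exact solution of games with three. Our games have fixed but large action sets, and we have not tried to minimize them. Finally, Theorem 3 excludes an algorithm that works for all initial beliefs. It leaves open whether each individual silent game with rational beliefs has some computable optimal strategy.
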